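# Multivariate Gneiting Covariance Functions with a Different Temporal Structure for Each Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Variables observed jointly in space and time seldom share the same temporal behavior. In the multivariate Gneiting-Matérn and Gneiting-Cauchy models of Bourotte, Allard and Porcu, one Bernstein function governs the space-time interaction of all variables. Later extensions based on pseudo-variograms let this function vary, but only among functions with the same growth at infinity. We remove this restriction. Each of any number of variables may have an arbitrary Bernstein function, or an arbitrary continuous variogram, under the original conditions on the spatial parameters. The cross-covariances are explicit and of Gneiting type. The construction uses a smooth temporal factor, and we prove that in general some such factor is unavoidable. For the usual parametric Gneiting-Matérn family with non-differentiable temporal margins, we then let every parameter depend on the pair of variables and give necessary and sufficient conditions for a non-zero cross-correlation to be possible.

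**Keywords** Bernstein function; Gneiting class; Matérn covariance; Multivariate random fields; Pseudo-variogram; Space-time interaction.

## 1 Introduction

Temperature, humidity and radiation recorded on the same network differ in regularity, in persistence, and in the way their spatial range changes with the time lag. A joint model should accommodate these differences while keeping the variables correlated. We first fix the notation and review the available constructions.

Let $\mathbf Z=(Z_1,\dots,Z_p)^\top$ be a stationary random field on $\mathbb R^d\times\mathbb R$, with covariances $C_{ij}(\mathbf h,u)$ at spatial lag $\mathbf h$ and time lag $u$. A scalar or matrix-valued function is *valid* if it is non-negative definite, that is, if it is the covariance of a stationary field. We consider models of the form
$$
C_{ij}(\mathbf h,u)=\frac{R_{ij}(u)}{\Psi_{ij}(u)^{d/2}}\;\varphi_{ij}\!\left(\frac{\|\mathbf h\|^2}{\Psi_{ij}(u)}\right),\qquad 1\le i,j\le p. \tag{1}
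$$
We call $\Psi_{ij}>0$ the scaling functions and $R_{ij}$ the temporal factors. For $p=1$ and $R=1$, Gneiting (2002) proved validity when $\varphi$ is bounded and completely monotone and $\Psi(u)=\psi(u^2)$. Here $\psi$ is a *Bernstein function*: continuous and positive on $[0,\infty)$, with a completely monotone derivative. Zastavnyi and Porcu (2011) showed that $\Psi$ may be any positive constant plus a continuous variogram.

We call $[\varphi_{ij}]$ a *mixture generator* if $\varphi_{ij}(t)=\int_{(0,\infty)}e^{-\zeta t}M_{ij}(\mathrm d\zeta)$, where $[M_{ij}]$ is a finite measure with values in the symmetric non-negative definite matrices. Let
$$\mathcal M(\mathbf h;r,\nu)=\frac{2^{1-\nu}}{\Gamma(\nu)}(r\|\mathbf h\|)^\nu\mathcal K_\nu(r\|\mathbf h\|)$$
be the Matérn correlation. Bourotte, Allard and Porcu (2016) showed that $\varphi_{ij}(\|\mathbf h\|^2)=\sigma_i\sigma_j\rho_{ij}\mathcal M(\mathbf h;r_{ij},\nu_{ij})$ is a mixture generator when
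$$
r_{ij}^2=\frac{r_i^2+r_j^2}2,\qquad \nu_{ij}=\frac{\nu_i+\nu_j}2,\qquad 
\rho_{ij}=\beta_{ij}\frac{\Gamma(\nu_{ij})}{\{\Gamma(\nu_i)\Gamma(\nu_j)\}^{1/2}}\frac{r_i^{\nu_i}r_j^{\nu_j}}{r_{ij}^{2\nu_{ij}}}, \tag{2}
$$
with $\sigma_i,r_i,\nu_i>0$ and $[\beta_{ij}]$ a correlation matrix. Their Theorem 1 states that (1) is then valid with $R_{ij}=1$ and one common function $\Psi_{ij}(u)=\psi(u^2)$. Their Theorem 2 does the same for a Cauchy mixture generator. In applications they use the correlations
$$
\mathcal G(\mathbf h,u;\theta)=\frac1{(1+\alpha|u|^{2a})^{\tau}}\,\mathcal M\!\left(\frac{\mathbf h}{(1+\alpha|u|^{2a})^{b/2}};r,\nu\right),\qquad\theta=(r,\nu,\alpha,a,b,\tau), \tag{3}
$$
where $\alpha>0$, $0<a\le1$, $0\le b\le1$ and $\tau\ge bd/2$ are shared by all variables. They leave flexibility in both space and time as an open problem.

The closest later work is that of Allard, Clarotto and Emery (2022) and Dörr and Schlather (2023a,b); see also Porcu, Emery and Mery (2022). Up to additive constants, these authors take for $[\Psi_{ij}]$ a pseudo-variogram $\gamma_{ij}(u)=\frac12\mathrm{Var}\{W_i(t+u)-W_j(t)\}$ of some process $\mathbf W$. Each variable then has its own temporal correlation. However, the triangle inequality gives
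$$
\big|\gamma_{ii}(u)^{1/2}-\gamma_{jj}(u)^{1/2}\big|\le2\gamma_{ij}(0)^{1/2}
$$
(Oesting et al., 2017; Dörr and Schlather, 2023a). Unbounded scaling functions must therefore be asymptotically equivalent. For direct covariances of the form (3), the product $ab$ must be the same for all variables. In other directions, Emery, Porcu and White (2022) relax the constraints on the Matérn parameters, and Emery and Porcu (2023) allow generators that are not completely monotone. To our knowledge, no existing multivariate Gneiting model allows arbitrary $\Psi_{11},\dots,\Psi_{pp}$.

This article provides such a model. Section 2 gives the construction for arbitrary variograms, a closed-form version, and the threshold on the temporal decay that makes it possible. Section 3 determines exactly when variables can be correlated if all six parameters in (3), with $a<1$, depend on the pair. Section 4 discusses what remains open. All proofs are in the Appendix.

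## 2 A class of cross-covariance functions with variable-specific scaling

We say that $(R,\Psi)$ is *admissible* if all $\Psi_{ij}$ are positive and $u\mapsto[R_{ij}(u)e^{-s\Psi_{ij}(u)}]$ is valid on $\mathbb R$ for every $s\ge0$. A scalar $R$ means that all $R_{ij}$ equal $R$. The following lemma is the usual Fourier argument for the Gneiting class (Gneiting, 2002; Zastavnyi and Porcu, 2011; Dörr and Schlather, 2023b).

**Lemma 1.** *If $(R,\Psi)$ is admissible, then (1) is valid on $\mathbb R^d\times\mathbb R$ for every $d$ and every mixture generator.*

Pseudo-variogram models make $[e^{-s\Psi_{ij}}]$ valid on its own. Here it is allowed to be invalid, and validity is restored by the factor
$$R_\ell(u)=(1+u^2/\ell^2)^{-1},\qquad \ell>0.$$

Let each of $\Psi_1,\dots,\Psi_p$ be a positive constant plus a continuous variogram, for instance $\Psi_i(u)=\psi_i(u^2)$ with $\psi_i$ a Bernstein function. By the Lévy-Khintchine formula,
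$$
\Psi_i(u)=\Psi_i(0)+\int_{[0,\infty)}\frac{1-\cos\xi u}{\xi^2}\,F_i(\mathrm d\xi),
$$
where $F_i$ is a positive measure with $\int(1+\xi^2)^{-1}F_i(\mathrm d\xi)<\infty$. Integrands are extended by continuity at $\xi=0$. Fix any $\ell>0$ and $\xi_0>0$, and set
$$
L[F](u)=\int_{[0,\xi_0]}\frac{\cosh\ell\xi-\cos\xi u}{\xi^2}F(\mathrm d\xi),\qquad 
N[F](u)=\int_{(\xi_0,\infty)}\frac{\cos\xi u}{\xi^2}F(\mathrm d\xi).
$$
Then $\Psi_i=q_i+L[F_i]-N[F_i]$ for a real constant $q_i$. We write $\vee$ and $\wedge$ for the maximum and minimum of measures, computed on densities with respect to a common dominating measure.

**Theorem 1.** *Let $\Psi_1,\dots,\Psi_p$ be as above. Put $\Psi_{ii}=\Psi_i$ and, for $i<j$,*
$$
\Psi_{ij}=\Psi_{ji}=\frac{q_i+q_j}2+L[F_1\vee\dots\vee F_j]-N[F_i\wedge F_j]. \tag{4}
$$
*Then $(R_\ell,\Psi)$ is admissible. In particular, under (2), the Gneiting-Matérn model*
$$
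C_{ij}(\mathbf h,u)=\frac{\sigma_i\sigma_j\rho_{ij}\,R_\ell(u)}{\Psi_{ij}(u)^{d/2}}\,\mathcal M\!\left(\frac{\mathbf h}{\Psi_{ij}(u)^{1/2}};r_{ij},\nu_{ij}\right)
$$
*is valid for every correlation matrix $[\beta_{ij}]$. If $F_1,\dots,F_p$ coincide on $[0,\xi_0]$, then $R_\ell$ may be replaced by $1$.*

When all $\Psi_i$ equal $\psi(u^2)$, so do all $\Psi_{ij}$, and the last assertion gives Theorems 1 and 2 of Bourotte et al. (2016). Moreover, $[e^{-s\gamma_{ij}}]$ is valid for every pseudo-variogram (Dörr and Schlather, 2023a), so any pseudo-variogram may be added to $[\Psi_{ij}]$. Taking $\Psi_i=1$ then recovers the pseudo-variogram models with mixture generators.

The factor $R_\ell$ is analytic, and it depends neither on $p$ nor on the $\Psi_i$. The colocated correlation is $\rho_{ij}\{\Psi_i(0)\Psi_j(0)/\Psi_{ij}(0)^2\}^{d/4}$. For fixed $\xi_0$, increasing $\ell$ brings $R_\ell$ closer to $1$ at the expense of this correlation.

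For power functions, the scaling functions can be given in closed form. Write $z_+=\max(z,0)$. For $0<a<1$, let $n_a(\xi)=\frac2\pi\Gamma(1+2a)\sin(\pi a)\,\xi^{-1-2a}$, so that $|u|^{2a}=\int_0^\infty(1-\cos\xi u)\,n_a(\xi)\,\mathrm d\xi$.

**Theorem 2.** *Let $c_i>0$, $0<a_i<1$, $0\le b_i\le1$, $\delta>\max_ib_i$ and $\ell>0$. Let the real numbers $x_i$ and $y_i$ satisfy*
$$
x_j-x_i\ge\int_0^\infty\big\{(\cosh\ell\xi-1)(n_{a_j}-n_{a_i})_++(n_{a_i}-n_{a_j})_+\big\}\,\mathrm d\xi\quad\text{whenever }a_i\le a_j, \tag{5}
$$
$$
y_j-y_i\ge\Gamma(\delta)\sup_{z>0}\left\{\frac{z^{b_i}}{\Gamma(\delta-b_i)}-\frac{z^{b_j}}{\Gamma(\delta-b_j)}\right\}\quad\text{whenever }b_i\le b_j. \tag{6}
$$
*Put $g_{ij}(u)=|u|^{2\max(a_i,a_j)}+\frac12(c_i+c_j+|x_i-x_j|)$. Then*
$$
R_{ij}=R_\ell\,g_{ij}^{-\delta},\qquad \Psi_{ij}=g_{ij}^{\max(b_i,b_j)}+\tfrac12|y_i-y_j|
$$
*is an admissible pair. If all $a_i$ are equal, then $R_\ell$ may be replaced by $1$.*

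Such $x_i$ and $y_i$ always exist, because the right-hand sides vanish for equal exponents and are otherwise finite. For (5), note that when $a<a'$ the inequality $n_{a'}>n_a$ holds exactly on a bounded interval $(0,\xi_*)$.

With the generator (2), and after rescaling $\sigma_i$ and $r_i$, the $i$th direct correlation is $R_\ell$ times (3). It has its own $r_i,\nu_i,a_i,b_i$ and $\alpha_i=1/c_i$, with $\tau_i=\delta+b_id/2$. Strong correlations remain available. For example, take $d=2$, $a_1=a_2$, $c_1=c_2=\delta=1$ and $(b_1,b_2)=(0.3,0.7)$. The factor $R_\ell$ can be dropped, $y_2-y_1=0.437$ satisfies (6), and the colocated correlation is about $0.82\,\rho_{12}$.

We now ask whether the direct covariances can be exactly of Gneiting's form,
$$
C_{ii}(\mathbf h,u)=\frac{\sigma_i^2}{\psi_i(u^2)^{\tau_i}}\,\mathcal M\!\left(\frac{\mathbf h}{\psi_i(u^2)^{1/2}};r_i,\nu_i\right),\qquad\tau_i\ge d/2, \tag{7}
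$$
with arbitrary Bernstein functions. The answer changes at $\tau_i=d/2$.

**Theorem 3.** *Let $\psi_1,\dots,\psi_p$ be non-constant Bernstein functions, and let $\Psi_i(u)=\psi_i(u^2)$.*

*(a) Suppose that all $\tau_i>d/2$. For every sufficiently large $\ell$ there is $\varepsilon>0$ such that (4), together with $R_{ii}=\Psi_i^{d/2-\tau_i}$ and $R_{ij}=\varepsilon R_\ell$ for $i\ne j$, is admissible. Thus (7) can be completed into a valid model with strictly positive cross-covariances of the form (1).*

*(b) Suppose that $\tau_1=\tau_2=d/2$ and that $\psi_2/\psi_1$ is unbounded. Consider any valid model, of whatever form, with direct covariances (7). If $C_{12}(\cdot,u_0)$ does not change sign for some $u_0$, then $C_{12}(\cdot,u_0)=0$.*

By (b), Theorem 1 would be false without a temporal factor, however the $\Psi_{ij}$ were chosen. By (a), an arbitrarily small increase of the exponent $d/2$ can take the place of $R_\ell$ in the direct covariances.

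## 3 The full Gneiting-Matérn model

Gneiting, Kleiber and Schlather (2010) showed that the bivariate spatial Matérn model allows a non-zero correlation exactly when $2\nu_{12}\ge\nu_{11}+\nu_{22}$. We answer the same question for
$$
C_{ij}(\mathbf h,u)=\sigma_i\sigma_j\rho_{ij}\,\mathcal G(\mathbf h,u;\theta_{ij}),\qquad \theta_{ij}=\theta_{ji},\quad\rho_{ij}=\rho_{ji},\quad\rho_{ii}=1. \tag{8}
$$
Condition (2) is no longer imposed. Each $\theta_{ij}$ is arbitrary, subject to
$$r,\nu,\alpha,\tau>0,\qquad 0<a<1,\qquad 0\le b\le1,\qquad \tau\ge bd/2.$$

To each $\theta$ we attach the exponents
$$
\kappa=2ab,\qquad A=2a(\tau-bd/2),\qquad B=2a(\tau+b\nu)=A+(\nu+d/2)\kappa .
$$
The scaling function grows like $|u|^\kappa$. The spatial Fourier transform of $\mathcal G$ behaves like $|u|^{-A}$ at frequency zero and like $|u|^{-B}$ at every other frequency. For $z\ge0$, let $w(z)=\min(1,z/\kappa)$, with $w=1$ if $\kappa=0$, and
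$$
H(z)=(1-A)_+\,w(z)+(1-B)_+\,\{1-w(z)\}.
$$

We call a pair $i\ne j$ *compatible* if
$$2\nu_{ij}\ge\nu_{ii}+\nu_{jj},\qquad 2a_{ij}\ge a_{ii}+a_{jj},$$
and one of the following two conditions holds.

**(I)** $A_{ii}=A_{jj}=A_{ij}=0$ and $\kappa_{ii}=\kappa_{jj}=\kappa_{ij}$.

**(II)** $A_{ii}$, $A_{jj}$ and $A_{ij}$ are positive, and

- (II.1) $2H_{ij}(z)\le H_{ii}(z)+H_{jj}(z)$ at $z=0$ and at $z=\kappa_{ij}$;
- (II.2) for $X=A$ and for $X=B$: if $X_{ij}=1$, then $\min(X_{ii},X_{jj})<1$ or $X_{ii}=X_{jj}=1$.

**Theorem 4.** *If (8) is valid, then $\rho_{ij}=0$ for every incompatible pair. Conversely, given the $\theta_{ij}$, there is $\varepsilon>0$ such that (8) is valid whenever $|\rho_{ij}|\le\varepsilon$ for the compatible pairs and $\rho_{ij}=0$ for the incompatible ones.*

The scale parameters $r_{ij}$ and $\alpha_{ij}$ play no role in compatibility. The non-separability parameters do, and they cannot simply be averaged. Take $d=2$, $\tau_{ij}=1$ and $a_{ij}=1/2$, as in the simulations of Bourotte et al. (2016). Let $\nu_{ij}$ be as in (2) and $0<b_{ij}<1$. Then $A_{ij}<1<B_{ij}$ and $H_{ij}(z)=\min(b_{ij},z)$. Two variables can therefore be correlated if and only if
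$$b_{ij}\le\min(b_{ii},b_{jj}).$$
If $b_{ii}\ne b_{jj}$, their average is invalid for every $\rho_{ij}\neq0$.

When all $b_{ij}=0$ and the spatial parameters are common, (8) reduces to the generalized Cauchy model on the line. For that model with $p=2$, Moreva and Schlather (2023) obtained the necessity of $2a_{12}\ge a_{11}+a_{22}$ and of (II.1). They proved that correlation is possible under the further assumptions $a_{11},a_{22}\le1/2$ and $2A_{12}\ge A_{11}+A_{22}$.

## 4 Discussion

The variables of a multivariate Gneiting model need not share a scaling function, or even its growth rate. With a temporal factor, arbitrary variograms can be combined under the original spatial conditions. Without one, variables with Matérn generators and different growth rates admit no non-zero cross-covariance of constant sign.

Several questions remain. Theorems 3(a) and 4 establish when correlation is possible, but they give no formula for its largest value. Theorems 1 and 2 give explicit correlations, which we do not claim to be maximal, and for $p>2$ the functions (4) depend on the labeling of the variables. Theorem 4 excludes $a=1$, where the temporal spectrum decays exponentially, although Theorems 1 and 3 cover this case. Estimation and predictive performance have not been studied here.

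## Appendix

Valid functions are stable under sums, entrywise products, positive mixtures and pointwise limits. If $\gamma$ is a variogram, then $e^{-s\gamma}$ is valid for all $s\ge0$ (Berg et al., 1984). Completely monotone functions have the same stability properties, and they are the Laplace transforms of positive measures on $[0,\infty)$ (Schilling et al., 2012). By Cramér's (1940) theorem, a continuous matrix-valued function is valid if and only if it is the Fourier transform of a finite measure with Hermitian non-negative definite values. Finally, with $\mu=\nu+d/2$ and $\Psi>0$, the Matérn spectral density gives
$$
\Psi^{-d/2}\mathcal M(\mathbf h/\Psi^{1/2};r,\nu)=\frac{\Gamma(\mu)r^{2\nu}}{\pi^{d/2}\Gamma(\nu)}\int_{\mathbb R^d}\frac{e^{\mathrm i\boldsymbol\omega^\top\mathbf h}}{(r^2+\|\boldsymbol\omega\|^2\Psi)^{\mu}}\,\mathrm d\boldsymbol\omega. \tag{9}
$$

**Proof of Lemma 1**

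For $\zeta>0$,
$$
R_{ij}\Psi_{ij}^{-d/2}e^{-\zeta\|\mathbf h\|^2/\Psi_{ij}}=(4\pi\zeta)^{-d/2}\int_{\mathbb R^d}\cos(\boldsymbol\omega^\top\mathbf h)\,R_{ij}e^{-\|\boldsymbol\omega\|^2\Psi_{ij}/(4\zeta)}\,\mathrm d\boldsymbol\omega .
$$
The right-hand side is a mixture of valid functions. Entrywise integration against $[M_{ij}(\mathrm d\zeta)]$ preserves validity, by Schur's product theorem. $\square$

Theorems 1 and 2 rest on three elementary identities. The first is
$$
R_\ell(u)(\cosh\ell\xi-\cos\xi u)=\ell\int_0^\xi\sinh\{\ell(\xi-\eta)\}\cos(\eta u)\,\mathrm d\eta,\qquad\xi\ge0. \tag{10}
$$
Indeed, as functions of $\xi$, both sides solve $y''-\ell^2y=\ell^2\cos\xi u$ with $y(0)=y'(0)=0$. Hence the left-hand side is a valid function of $u$.

The other two hold for any scalar functions $R,L,L',L_1,\dots,L_p$:
$$
R\,(e^{-sL}-e^{-sL'})=\int_0^sR\,(L'-L)\,e^{-vL'}e^{-(s-v)L}\,\mathrm dv, \tag{11}
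$$
$$
Re^{-sL_{\max(i,j)}}=Re^{-sL_p}+\sum_{k=1}^{p-1}\mathbf 1_{\{i\le k\}}\mathbf 1_{\{j\le k\}}\,R\,(e^{-sL_k}-e^{-sL_{k+1}}). \tag{12}
$$
Applying (11) to each term of the sum in (12) gives the following lemma.

**Lemma 2.** *Let $\mathcal P$ be either the class of valid scalar functions on $\mathbb R$ or the class of completely monotone functions on $(0,\infty)$. Suppose that $R$, all $e^{-sL_k}$ with $s\ge0$, and all $R(L_{k+1}-L_k)$ belong to $\mathcal P$. Then, for each $s\ge0$, there are $D_1,\dots,D_p\in\mathcal P$ such that*
$$Re^{-sL_{\max(i,j)}}=\sum_{k=1}^p\mathbf 1_{\{i\le k\}}\mathbf 1_{\{j\le k\}}D_k .$$
*In the first case, this matrix-valued function is valid.*

**Proof of Theorem 1**

Let $G_k=F_1\vee\dots\vee F_k$. For $i<j$,
$$L[G_j](u)\ge\tfrac12L[F_i+F_j](0),\qquad N[F_i\wedge F_j](u)\le\tfrac12N[F_i+F_j](0).$$
Hence $\Psi_{ij}(u)\ge\{\Psi_i(0)+\Psi_j(0)\}/2>0$. For all $i,j$ and $s\ge0$, we can write
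$$
R_\ell e^{-s\Psi_{ij}}=e^{-sq_i/2}e^{-sq_j/2}\cdot e^{sN[F_i\wedge F_j]}\cdot E_{ij},
$$
where
$$
E_{ij}=R_\ell e^{-sL[G_{\max(i,j)}]}+\mathbf 1_{\{i=j\}}R_\ell\big(e^{-sL[F_i]}-e^{-sL[G_i]}\big).
$$
We show that each of the three factors is valid. The first is a constant non-negative definite matrix.

For the second, let $f_i$ be the density of $F_i$ with respect to $F_1+\dots+F_p$. The matrix with entries $\min(f_i,f_j)=\int_0^\infty\mathbf 1_{\{v<f_i\}}\mathbf 1_{\{v<f_j\}}\,\mathrm dv$ is non-negative definite at each $\xi$. So $[N[F_i\wedge F_j]]$ is valid, and the power series shows that $[e^{sN[F_i\wedge F_j]}]$ is valid too. This treatment of the high frequencies is the pseudo-variogram device of Oesting et al. (2017) and Allard et al. (2022).

For the third, let $F$ be a positive measure that is finite on $[0,\xi_0]$. Then $L[F]$ is a constant plus a variogram, so $e^{-sL[F]}$ is valid. Also, $R_\ell L[F]$ is valid by (10), an atom at $0$ contributing the constant $F(\{0\})\ell^2/2$. Now $L[\cdot]$ is linear, and the measures $G_{k+1}-G_k$ and $G_i-F_i$ are positive. The first term of $[E_{ij}]$ is therefore valid by Lemma 2, and the diagonal term is valid by (11).

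If the $F_i$ coincide on $[0,\xi_0]$ and $R_\ell$ is replaced by $1$, then $E_{ij}=e^{-sL[F_1]}$ for all $i,j$, which is again valid. Lemma 1 completes the proof. $\square$

**Proof of Theorem 2**

We first show that $(R_\ell,[g_{ij}])$ is admissible. Label the variables so that $a_1\le\dots\le a_p$. Then $x_1\le\dots\le x_p$ by (5). With $L_k(u)=x_k+|u|^{2a_k}$, we have
$$g_{ij}=L_{\max(i,j)}+\tfrac12(c_i-x_i)+\tfrac12(c_j-x_j).$$
By (5), $L_{k+1}-L_k$ is a non-negative constant plus
$$
\int_0^\infty\big\{(\cosh\ell\xi-\cos\xi u)(n_{a_{k+1}}-n_{a_k})_++\cos(\xi u)\,(n_{a_k}-n_{a_{k+1}})_+\big\}\,\mathrm d\xi .
$$
Thus $R_\ell(L_{k+1}-L_k)$ is valid by (10). Lemma 2 shows that $[R_\ell e^{-\lambda g_{ij}}]$ is valid for all $\lambda\ge0$. If the $a_i$ are equal, the $L_k$ coincide and $R_\ell$ is not needed.

Next, relabel the variables so that $b_1\le\dots\le b_p$, which does not affect the conclusion just reached. Then $y_1\le\dots\le y_p$ by (6). Put $\tilde L_k(t)=y_k+t^{b_k}$ for $t>0$. The functions $t^{-\delta}$ and $e^{-s\tilde L_k}$ are completely monotone. So is $t^{-\delta}(\tilde L_{k+1}-\tilde L_k)$, because it is the Laplace transform of
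$$
\lambda^{\delta-1}\left\{\frac{y_{k+1}-y_k}{\Gamma(\delta)}+\frac{\lambda^{-b_{k+1}}}{\Gamma(\delta-b_{k+1})}-\frac{\lambda^{-b_k}}{\Gamma(\delta-b_k)}\right\},
$$
which is non-negative by (6). By Lemma 2, for each $s\ge0$ there are positive measures $m_k$ such that
$$t^{-\delta}e^{-s\tilde L_{\max(i,j)}(t)}=\sum_{k=1}^p\mathbf 1_{\{i\le k\}}\mathbf 1_{\{j\le k\}}\int e^{-\lambda t}m_k(\mathrm d\lambda),\qquad t>0.$$
Substituting $t=g_{ij}(u)$ gives
$$
R_{ij}e^{-s\Psi_{ij}}=e^{sy_i/2}e^{sy_j/2}\sum_{k=1}^p\mathbf 1_{\{i\le k\}}\mathbf 1_{\{j\le k\}}\int R_\ell e^{-\lambda g_{ij}}\,m_k(\mathrm d\lambda).
$$
This is valid by the first part of the proof. $\square$

**Proof of Theorem 3**

(a) We have
$$R_{ij}e^{-s\Psi_{ij}}=\varepsilon R_\ell e^{-s\Psi_{ij}}+\mathbf 1_{\{i=j\}}(R_{ii}-\varepsilon R_\ell)e^{-s\Psi_i}.$$
By Theorem 1, it suffices to make each $R_{ii}-\varepsilon R_\ell$ valid. The spectral density of $R_\ell$ is $(\ell/2)e^{-\ell|\eta|}$. It is therefore enough to show that the spectral measure of $R_{ii}$ dominates $ce^{-C|\eta|}\mathrm d\eta$ for some $c,C>0$.

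Drop the index $i$ and put $\delta=\tau-d/2>0$. The function $\psi-\psi(0)$ is the Laplace exponent of a non-zero subordinator $(S_t)$ (Schilling et al., 2012). Hence
$$
\psi(u^2)^{-\delta}=\frac1{\Gamma(\delta)}\int_0^\infty t^{\delta-1}e^{-t\psi(0)}\,\mathrm E\,e^{-u^2S_t}\,\mathrm dt .
$$
The spectral measure of this function dominates the density
$$
f(\eta)=\frac1{\Gamma(\delta)}\int_0^\infty t^{\delta-1}e^{-t\psi(0)}\,\mathrm E\big[(4\pi S_t)^{-1/2}e^{-\eta^2/(4S_t)};\,S_t>0\big]\,\mathrm dt .
$$
Choose a level such that removing the larger jumps leaves a non-zero subordinator. The latter has mean $mt$ with $0<m<\infty$. The removed jumps are independent of it and occur at a finite rate $C_1$. By the law of large numbers,
$$\mathrm P(mt/2\le S_t\le2mt)\ge\tfrac12e^{-C_1t}\qquad\text{for large }t.$$
Restricting the integral to $|\eta|\le t\le|\eta|+1$ gives $f(\eta)\ge ce^{-C|\eta|}$ for large $|\eta|$. Since $f$ is non-increasing in $|\eta|$, the bound holds everywhere after decreasing $c$. Taking all $\beta_{ij}>0$ in (2) gives the last assertion.

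(b) The model is continuous because its direct covariances are. Let $[P_{ij}]$ be its spectral measure on $\mathbb R^d\times\mathbb R$. By (9), for Borel sets $D\subset\mathbb R^d$ and $i=1,2$,
$$
\int_{D\times\mathbb R}e^{\mathrm i\eta u}\,\mathrm dP_{ii}=\int_Dk_i(\|\boldsymbol\omega\|^2,u)\,\mathrm d\boldsymbol\omega,\qquad k_i(s,u)\propto\{r_i^2+s\psi_i(u^2)\}^{-\nu_i-d/2}.
$$
The $k_i$ are bounded. By the Cauchy-Schwarz inequality, the measure $D\mapsto\int_{D\times\mathbb R}e^{\mathrm i\eta u_0}\mathrm dP_{12}$ thus has a bounded density $k_{12}$, whose Fourier transform is $C_{12}(\cdot,u_0)$. Consequently $\int C_{12}(\mathbf h,u_0)e^{-\epsilon\|\mathbf h\|^2}\mathrm d\mathbf h$ stays bounded as $\epsilon\downarrow0$. As $C_{12}(\cdot,u_0)$ has constant sign, it is integrable by monotone convergence. We may then take $k_{12}$ continuous, with $k_{12}(\mathbf 0)=(2\pi)^{-d}\int C_{12}(\mathbf h,u_0)\,\mathrm d\mathbf h$. It remains to show that $k_{12}(\mathbf 0)=0$.

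For $T>0$, put
$$
\chi(\eta)=\int_{-1}^1(1-|v|)\cos(Tv\eta)\,\mathrm dv\in[0,1],\qquad m_i(s,T)=\int_{-1}^1(1-|v|)\,k_i(s,Tv)\,\mathrm dv .
$$
Split $\mathrm dP_{12}$ into $\chi\,\mathrm dP_{12}+(1-\chi)\,\mathrm dP_{12}$ and apply the Cauchy-Schwarz inequality to each part on $D\times\mathbb R$. Letting the ball $D$ shrink to a point $\boldsymbol\omega$, with $s=\|\boldsymbol\omega\|^2$, we obtain
$$
|k_{12}(\boldsymbol\omega)|\le(m_1m_2)^{1/2}+\{k_1(s,0)-m_1\}^{1/2}\{k_2(s,0)-m_2\}^{1/2}. \tag{13}
$$
Choose $T_n$ with $\psi_2(T_n^2)/\psi_1(T_n^2)\to\infty$, and let $s_n=\{\psi_1(T_n^2)\psi_2(T_n^2)\}^{-1/2}$. Then $s_n\psi_1(T_n^2)\to0$, so $s_n\to0$ and $k_1(s_n,0)-m_1(s_n,T_n)\to0$. By concavity of $\psi_2$,
$$s_n\psi_2(v^2T_n^2)\ge v^2s_n\psi_2(T_n^2)\to\infty,\qquad 0<|v|\le1,$$
so $m_2(s_n,T_n)\to0$ by dominated convergence. The other factors in (13) are bounded. Hence $k_{12}(\mathbf 0)=0$. $\square$

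Theorem 4 requires bounds on the spectral density of (3) that are uniform in both frequencies. We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ depending only on $d$ and the model parameters, and $f\asymp g$ if also $g\lesssim f$.

**Lemma 3.** *Let $\theta$ be as in Section 3 and $\mu=\nu+d/2$. Put $\iota=1$ if $A=0$ and $\iota=0$ otherwise. For $s=\|\boldsymbol\omega\|^2>0$ and $\eta\ne0$, let $x=(-\log s)_+$ and $t=(-\log|\eta|)_+$. Then $\mathcal G(\cdot,\cdot;\theta)$ has a spectral density satisfying*
$$
f(\boldsymbol\omega,\eta)\asymp(1+s)^{-\mu}(1+|\eta|)^{-1-2a}\,e^{-\iota x}J(x,t),
$$
*where*
$$
J(x,t)=1+\int_0^te^{\phi(v)}\,\mathrm dv,\qquad\phi(v)=(1-A+\iota\kappa)v-(\mu+\iota)(\kappa v-x)_+ .
$$

*Proof.* Put $g=1+\alpha|u|^{2a}$ and $\delta=\tau-bd/2$. By (9), the spatial Fourier transform of $\mathcal G$ is a constant multiple of $K(u)=g^{-\delta}(r^2+sg^b)^{-\mu}$. This is a completely monotone function of $|u|^{2a}$, and it vanishes at infinity because $\tau>0$. So $K$ is a positive mixture of the functions $e^{-\lambda|u|^{2a}}$, $\lambda>0$.

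For $0<a<1$, the spectral density of $e^{-|u|^{2a}}$ is a symmetric stable density. It is continuous, positive, and asymptotic to a positive multiple of $|\eta|^{-1-2a}$ (Blumenthal and Getoor, 1960). It is therefore comparable to $\int_0^{1/|\eta|}u\,\{-\frac{\mathrm d}{\mathrm du}e^{-u^{2a}}\}\,\mathrm du$. This comparison is preserved, with the same constants, by rescaling $u$ and by mixing. Hence
$$
f(\boldsymbol\omega,\eta)\asymp\int_0^{1/|\eta|}\{-uK'(u)\}\,\mathrm du .
$$
Differentiating, and noting that $b>0$ when $\delta=0$, we find
$$
-uK'(u)=\frac{2a\alpha u^{2a}}{g}\left(\delta+\frac{\mu b\,sg^b}{r^2+sg^b}\right)K(u)\asymp\frac{u^{2a}}{g^{1+\delta}}\,\frac{(sg^b)^\iota}{(1+sg^b)^{\mu+\iota}} .
$$
For $u\le1$, this is comparable to $s^\iota(1+s)^{-\mu-\iota}u^{2a}$. For $u=e^v\ge1$, we have $1+sg^b\asymp(1+s)e^{(\kappa v-x)_+}$, so it is comparable to $s^\iota(1+s)^{-\mu-\iota}e^{\phi(v)-v}$. Integrating and using $s/(1+s)\asymp e^{-x}$ proves the lemma. $\square$

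**Proof of Theorem 4**

*Step 1: reduction.* Let $f_{ij}$ be the spectral density of $\mathcal G(\cdot,\cdot;\theta_{ij})$. By Cramér's theorem, (8) is valid if and only if $[\rho_{ij}f_{ij}/(f_{ii}f_{jj})^{1/2}]$ is non-negative definite almost everywhere. If $\rho_{ij}\ne0$, this forces $f_{ij}^2/(f_{ii}f_{jj})$ to be essentially bounded. Conversely, sufficiently small correlations on such pairs, and zero correlations on the others, make the matrix diagonally dominant. We must thus show that $f_{ij}^2\lesssim f_{ii}f_{jj}$ is equivalent to compatibility.

Use the indices $1,2,0$ for $ii,jj,ij$. The comparison function in Lemma 3 is continuous. Considering in turn $s\to\infty$ with $|\eta|=1$, then $|\eta|\to\infty$ with $s=1$, then $s,|\eta|\le1$, we see that $f_0^2\lesssim f_1f_2$ implies $2\nu_0\ge\nu_1+\nu_2$, $2a_0\ge a_1+a_2$ and
$$
e^{-2\iota_0x}J_0(x,t)^2\lesssim e^{-(\iota_1+\iota_2)x}J_1(x,t)J_2(x,t),\qquad x,t\ge0. \tag{14}
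$$
By Lemma 3 again, these three conditions are also sufficient. Assuming the first two, we show that (14) holds if and only if (I) or (II) does.

*Step 2: the size of $J$.* The function $\phi$ is concave, with $\phi(0)=0$. Its slope is $1-A+\iota\kappa$ where $\kappa v\le x$ and $1-B$ beyond. Let $\Phi$ be its maximum on $[0,t]$, and let $\Lambda\in[0,t]$ be the length of the set of maximizers. Then
$$
J\asymp(1+\Lambda)e^{\Phi}. \tag{15}
$$
For the upper bound, a piece of zero slope consists of maximizers, and a piece of non-zero slope contributes $\lesssim e^\Phi$. For the lower bound, $J\ge\Lambda e^\Phi$. If $t\le1$, then $\Phi$ is bounded and $J\ge1$. If $t>1$, integrating over a unit interval containing a maximizer gives $e^\Phi\lesssim J$.

*Step 3: some $A_k$ vanishes.* Suppose that (14) holds. Taking $t=0$ gives $2\iota_0\ge\iota_1+\iota_2$, so $\iota_0=1$. On the ray $x=\kappa_0t$, homogeneity gives $\Phi_k-\iota_kx=\vartheta_kt$ for constants $\vartheta_k$. If $\iota_k=0$, then $\vartheta_k\le(1-A_k)_+<1$. If $\iota_k=1$, then
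$$\phi_k(v)-x=v-(x-\kappa_kv)_+-\mu_k(\kappa_kv-x)_+,$$
so $\vartheta_k\le1$, with equality exactly when $\kappa_k=\kappa_0$. In particular $\vartheta_0=1$. By (14) and (15), $\vartheta_1+\vartheta_2\ge2$, and (I) follows.

Conversely, under (I), the three functions $J_k$ differ only through $\mu_k$. The function $J$ is non-increasing in $\mu$, and $2\mu_0\ge\mu_1+\mu_2$. The Cauchy-Schwarz inequality gives $J_0^2\le J_1J_2$, which is (14).

*Step 4: all $A_k$ are positive, necessity.* Let $t>0$ and $z=x/t$. On $[0,t]$, the function $\phi_k$ has slope $1-A_k$ over a length $tw_k(z)$ and slope $1-B_k$ over the rest. Therefore
$$
\Phi_k=tH_k(z),\qquad\Lambda_k=t\big[\mathbf 1_{\{A_k=1\}}w_k(z)+\mathbf 1_{\{B_k=1\}}\{1-w_k(z)\}\big].
$$
With $\Delta=H_1+H_2-2H_0$, condition (14) becomes
$$
(1+\Lambda_0)^2\lesssim(1+\Lambda_1)(1+\Lambda_2)\,e^{t\Delta(z)},\qquad t>0,\ z\ge0. \tag{16}
$$
Letting $t\to\infty$ shows that $\Delta\ge0$, which gives (II.1).

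Suppose that (II.2) fails for $X$. Then $X_0=1$, $X_1,X_2\ge1$ and $\max(X_1,X_2)>1$. Take $z=0$ if $X=B$, and $z=\max_k\kappa_k$ if $X=A$. In both cases $H_k(z)=(1-X_k)_+=0$ and $\Lambda_k=t\mathbf 1_{\{X_k=1\}}$. Then (16) would give $(1+t)^2\lesssim1+t$, which is false.

*Step 5: all $A_k$ are positive, sufficiency.* Assume (II). Each $H_k$ is concave and non-decreasing, and $H_0$ is affine on $[0,\kappa_0]$ and constant afterwards. So $\Delta$ is concave on $[0,\kappa_0]$ and non-decreasing afterwards, and (II.1) gives $\Delta\ge0$ everywhere. If neither $A_0$ nor $B_0$ equals $1$, then $\Lambda_0=0$ and (16) holds.

Three cases remain. Note that (16) holds if, for some $c>0$, at every point either $t\Delta\ge c\Lambda_0$ or $\min(\Lambda_1,\Lambda_2)\ge c\Lambda_0$.

(i) Let $A_0=1<B_0$. Then $\kappa_0>0$, $H_0=0$, $\Lambda_0=tw_0$, and $w_0\lesssim w_k$ for $k=1,2$. If $A_k<1$ for some $k\in\{1,2\}$, then $\Lambda_0\lesssim(1-A_k)tw_k\le t\Delta$. Otherwise $A_1=A_2=1$ by (II.2), and $\Lambda_0\lesssim tw_k\le\Lambda_k$ for $k=1,2$.

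(ii) Let $A_0=B_0=1$. Then $H_0=0$ and $\Lambda_0=t$. If $B_k<1$ for some $k\in\{1,2\}$, then $t\Delta\ge(1-B_k)\Lambda_0$. Otherwise $B_1=B_2=1$, so $\phi_k\ge0$ and $J_k\ge1+t=J_0$ for $k=1,2$. This gives (14) directly.

(iii) Let $A_0<1=B_0$. Then $\kappa_0>0$ and $\Lambda_0=t(1-z/\kappa_0)_+$, so only $z<\kappa_0$ matters. If $\min(B_1,B_2)<1$, then $\Delta(0)>0$, and concavity gives $t\Delta\ge\Delta(0)\Lambda_0$.

Otherwise $B_1=B_2=1$. Then $\Lambda_k=t$ if $\kappa_k=0$, and $\Lambda_k=t(1-z/\kappa_k)_+$ if $\kappa_k>0$. If neither $\kappa_1$ nor $\kappa_2$ lies in $(0,\kappa_0)$, then $\Lambda_1,\Lambda_2\ge\Lambda_0$.

If one of them does, let $\kappa_*$ be the smallest such value. For $z\le\kappa_*/2$, we have $\Lambda_1,\Lambda_2\ge t/2\ge\Lambda_0/2$. On $[0,\kappa_0]$, the function $\Delta$ is concave and non-negative, and it has a corner at $\kappa_*$. It is therefore positive on $(0,\kappa_0)$. For $\kappa_*/2\le z<\kappa_0$, concavity then gives $t\Delta(z)\ge\Delta(\kappa_*/2)\Lambda_0$.

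Thus (14) holds in all cases. $\square$
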